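# Lower Bounds for Capacitated Multipath Routing Between a Single Pair of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multipath congestion minimization each commodity $i$ must be routed on $k_i$ edge-disjoint paths. Chekuri and Idleman [8] obtained an $O(\log n/\log\log n)$-approximation by rounding multiroute flows. We study the case in which all commodities have the same source and the same sink, and edges have integer capacities. For single paths this is a maximum flow problem, and it remains exactly solvable when all $k_i$ are equal.

We show that if the $k_i$ take $r\ge2$ distinct values then the approximation threshold is exactly $r$. There is an $r$-approximation, and for each fixed $r$ it is NP-hard to distinguish congestion $1$ from congestion $r$. Letting $r$ grow gives an integrality gap of $\Omega(\sqrt{\log n/\log\log n})$ for the multiroute flow relaxation, and hardness of the same order unless NP has quasi-polynomial time algorithms. These bounds hold in undirected graphs, and also in acyclic graphs in which every source-sink path has three edges. They require non-uniform capacities and unequal $k_i$.

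**Keywords and phrases** multipath routing, multiroute flows, integrality gap, hardness of approximation

## 1 Introduction

Congestion minimization asks for paths that join given pairs of nodes and overload the edges as little as possible. Randomized rounding [17] gives an $O(\log n/\log\log n)$-approximation in graphs with $n$ nodes. In directed graphs this is optimal under a standard complexity assumption [9]. In undirected graphs the best integrality gaps and hardness factors that we know of are below $\log\log n$ [3, 4]. If all the pairs coincide, the problem is solved by maximum flow.

**Multipath routing:** Srinivasan [19] introduced the fault-tolerant version, in which commodity $i$ needs $k_i$ edge-disjoint paths. Chekuri and Idleman [8] showed that independent rounding of multiroute flows again achieves $O(\log n/\log\log n)$. They present the argument for unit capacities and equal $k_i$, and point out that it extends to capacities and unequal $k_i$. They also obtain $O(\log d/\log\log d)$ when the paths of each commodity have at most $d$ edges in total.

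For general directed instances their ratio is optimal because single-path routing is a special case. That argument does not apply where single-path routing is easy, or is not known to be nearly as hard. Three such settings are a single pair, individually short paths, and undirected graphs. How much can the ratio be improved there?

**A single pair:** Suppose that every commodity goes from $s$ to $t$. With unit capacities, take a maximum family of $\lambda$ edge-disjoint $s$-$t$ paths and hand them out cyclically. The congestion is $\lceil\sum_i k_i/\lambda\rceil$, and a minimum cut shows that this is optimal. With arbitrary capacities and equal $k_i$, the problem is solved exactly by the integer decomposition property [6], which also underlies multiroute flows.

The remaining case contains the problem of packing matchings of prescribed sizes in a bipartite multigraph, whose partition version goes back to Folkman and Fulkerson [11]. Kamalian and Mkrtchyan [12] proved that it is NP-hard to find a maximum matching together with a disjoint matching of a given size. This rules out a ratio below $2$, and it is the strongest earlier lower bound for a single pair that we know of.

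**Our contribution:** For a single pair with integer capacities and $r\ge2$ distinct requirements, we show that the best polynomial-time ratio is exactly $r$ unless P = NP. We also construct such instances, of size $r^{O(r^2)}$, with fractional congestion at most $1$ and integral congestion $r$. This gives an integrality gap of $\Omega(\sqrt{\log n/\log\log n})$. The same factor is a lower bound for every polynomial-time algorithm unless NP has quasi-polynomial time algorithms. There are three consequences for the capacitated problem with unequal $k_i$.

- The ratio in [8] cannot be improved beyond its square root, even for one pair.
- This remains true in undirected graphs. There our bound is exponentially larger than the bounds inherited from single-path routing [3, 4].
- The parameter $d$ in [8] cannot be replaced by the length of an individual path, since the lower bound holds when every $s$-$t$ path has three edges.

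We do not close the quadratic gap to the upper bound. Nor do we improve the lower bounds for undirected instances with unit capacities or with equal $k_i$.

The difficulty is that commodities differ only in a number, yet they must be made to behave as if they had different terminals. We make commodities with a larger requirement much rarer. Edges with enough capacity for a rare type are then useless to most commodities of a more common type. In the other direction, the extra paths of a rare type are forced to occupy the entrances meant for the common types, and disjointness closes those entrances to its remaining path. We can afford only a few such entrances, so between them the paths are kept on course by a grid in which type $j$ travels with slope $j$.

Several ingredients are borrowed. Nested subpaths appear in the directed integrality gap of [15], and layered graphs that confine paths appear in [9]. Raising a requirement in order to occupy part of a graph is in the spirit of [14]. The sampling lemma uses the small-bias set of [2] along lines, as in [7]. The reductions in Section 3.3 adapt standard reductions from directed flow to bipartite matching and to undirected flow [16].

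## 2 Background on multiroute flows and sampling

An *instance* consists of a graph with nodes $s,t$, positive integer capacities $c_e$, and an explicit list of requirements $k_1,\dots,k_h$. Commodities with the same requirement form a *type*, and $r$ is the number of types. All paths are simple.

An *elementary $k$-flow* is a set of $k$ edge-disjoint $s$-$t$ paths. A *routing* gives commodity $i$ an elementary $k_i$-flow. The *load* of an edge is the number of commodities that use it. The *congestion* is the largest ratio of load to capacity, and OPT is its minimum over all routings. A *fractional routing* gives each commodity a distribution over elementary flows, and loads are taken in expectation. The least fractional congestion $C^*$ is the value of the relaxation in [8].

**Integer decomposition:** The following is the integral form of the decomposition theorem for multiroute flows [13, 1].

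► **Theorem 1** ([6]). *Let $f$ be an integral $s$-$t$ flow of value $hk$ with $0\le f(e)\le h$ for all $e$. In time polynomial in $h$ and the size of the graph, one can find $h$ elementary $k$-flows whose total load on each edge $e$ is at most $f(e)$.*

Applying this to each type separately gives an upper bound.

► **Lemma 2.** *Instances with $r$ types, directed or undirected, admit a polynomial-time $r$-approximation. Moreover, $C^*\le1$ implies $\mathrm{OPT}\le r$.*

**Proof.** Given $C$, let $c'_e=\lfloor Cc_e\rfloor$. By linear programming, look for flows of values $k_1,\dots,k_h$, each at most $1$ on every edge, with total at most $c'_e$ on edge $e$. In an undirected graph the flows are signed and these bounds apply to their absolute values. The program is feasible if $C\ge\mathrm{OPT}$, and also if $C=1\ge C^*$.

Suppose type $j$ has $h_j$ commodities, and let $f_j$ be the sum of their flows. In the undirected case, orient the edges along $f_j$ while treating type $j$. By flow integrality there is an integral flow of the same value that is at most $\lceil f_j(e)\rceil\le h_j$ on each edge. Decompose it by Theorem 1.

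The load of $e$ is at most $\sum_j\lceil f_j(e)\rceil$. This is $0$ if $c'_e=0$, and at most $c'_e+r-1\le rc'_e$ otherwise. So the congestion is at most $rC$. Finally, OPT is one of the numbers $i/c_e$ with $1\le i\le h$, and we can try them all. ◀

**Sampling along lines:** Let $q$ be a prime, and identify the field $\mathbb F=\mathbb F_q$ with $\{0,\dots,q-1\}$. For $D\ge0$ and $g=(g_1,g_2)\in\mathbb F^2$, let
$$\gamma(g)=(g_1,\;g_1g_2,\;\dots,\;g_1g_2^{D-1})\in\mathbb F^D .$$
The dimension $D$ will be clear from the context. All expectations below are uniform.

► **Lemma 3.** *Let $f_x:\mathbb F^D\to[0,1]$ for $x\in\mathbb F$, and let $\alpha:\mathbb F^D\times\mathbb F^2\to[0,1]$. Then*
$$\sum_{x\in\mathbb F}\Big|\,\mathbb E_{b,g}\big[\alpha(b,g)f_x(b+x\gamma(g))\big]-\mathbb E[\alpha]\,\mathbb E[f_x]\,\Big|\le\sqrt{q(D+1)}.$$

**Proof.** Let $\varphi_x=\pm(f_x-\mathbb E f_x)$ and $\Phi_x(b,g)=\varphi_x(b+x\gamma(g))$. Choose the signs so that the left side equals $\mathbb E[\alpha\sum_x\Phi_x]$. With $\omega=e^{2\pi i/q}$, Fourier expansion gives, for $x\ne x'$,
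$$\mathbb E[\Phi_x\Phi_{x'}]=\sum_{\xi\neq0}\hat\varphi_x(\xi)\,\overline{\hat\varphi_{x'}(\xi)}\;\mathbb E_g\big[\omega^{(x-x')\,\xi\cdot\gamma(g)}\big].$$
We have $\xi\cdot\gamma(g)=g_1P(g_2)$ for a nonzero polynomial $P$ of degree less than $D$. So the last expectation equals $\Pr[P(g_2)=0]\le D/q$. Since $|\varphi_x|\le1$, Cauchy–Schwarz and Parseval give $|\mathbb E[\Phi_x\Phi_{x'}]|\le D/q$. Hence $\mathbb E[(\sum_x\Phi_x)^2]\le q+qD$, and Cauchy–Schwarz finishes the proof. ◀

## 3 Lower bounds via conflict systems

We prove two theorems. Both concern instances as defined in Section 2, with one pair and integer capacities.

► **Theorem 4.** *For every $r\ge2$ there is an instance with $r$ types and size $r^{O(r^2)}$ such that $C^*\le1$ and $\mathrm{OPT}=r$. In particular $\mathrm{OPT}=\Omega(\sqrt{\log n/\log\log n})$. The graph can be taken to be undirected, or to be directed and acyclic with three edges on every $s$-$t$ path.*

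► **Theorem 5.** *The following hold in each of the two graph classes of Theorem 4.*

1. *For every fixed $r\ge2$, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}\ge r$ on instances with $r$ types.*
2. *For some constant $c>0$, there is no polynomial-time $c\sqrt{\log n/\log\log n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N\log\log N)})$.*

Both follow from one reduction. A *conflict system* has a set of variables $U=\{1,\dots,|U|\}$, an alphabet $\Sigma$ of size $A$, and a set $R\subseteq(U\times\Sigma)^r$ of *conflicts*. Its size is $S=|U|A+|R|$.

A *choice* consists of $r$ labelings $\lambda_1,\dots,\lambda_r:U\to\Sigma$. Type $j$ *enters* the conflict $((u_1,a_1),\dots,(u_r,a_r))$ if $\lambda_j(u_j)=a_j$. The system is *free* if, for some choice, every conflict is entered by at most one type. It is *blocked* if, for every choice, some conflict is entered by all $r$ types.

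► **Lemma 6.** *From a conflict system with $r\ge2$ one can build, in time $(S(Ar)^r)^{O(r)}$, a directed instance with $r$ types, with no edge entering $s$ or leaving $t$, such that:*

1. *$C^*\le1$;*
2. *if the system is free then $\mathrm{OPT}\le1$;*
3. *if the system is blocked then $\mathrm{OPT}\ge r$.*

### 3.1 The construction

Let $\delta=1/(4Ar^2)$, and let $q$ be the smallest prime with
$$q>\max\{\,8r^2S,\;96\,r\,\delta^{-2r}\,\}.\tag{1}$$
Type $j$ has $h_j=\lfloor q^{6j}/r\rfloor$ commodities. Put $H_j=h_1+\dots+h_j$, so that $h=H_r$. We have $h_j\ge q^{6j}/(2r)$ and $H_j\le q^{6j}$. Every edge will be given a *rank* in $\{0,\dots,r\}$, which is used only in the analysis.

**Tracks:** A *track* is a directed path with $2q^{6r}-1$ edges of capacity $1$. Its odd-numbered edges are named by the vectors of $\mathbb F^{6r}$ in lexicographic order. The other edges are *spacers*. For a vector $z$ of length at most $6r$, let $[z]$ be the subpath formed by the edges whose names begin with $z$ and the spacers between them. Distinct vectors of equal length give node-disjoint subpaths.

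We call $[z]$ a *$j$-segment* if $z$ has length $6j$, and a *$j$-block* if $z$ has length $6j-4$. Thus each $(j-1)$-segment contains $q^2$ $j$-blocks, and each $j$-block contains $q^4$ $j$-segments. The $0$-segment is the whole track, and an $r$-segment is a single edge.

The rank of a track edge is the largest $j$ such that the edge lies in a $j$-block, or $0$ if there is no such $j$. So the track edges of rank less than $j$ are exactly the spacers between consecutive $j$-blocks.

**Boxes:** Each conflict has its own *box*. The box contains a track $T(x,y)$ for all integers $0\le x<q$ and $0\le y<3rq$. For $1\le j\le r$ and $0\le\ell<2rq$, the *line* $(j,\ell)$ runs through the tracks $T(x,\ell+jx)$, $0\le x<q$, where $\ell+jx$ is computed over the integers. The line has a new entry node $\mathrm{in}(j,\ell)$ and a new exit node $\mathrm{out}(j,\ell)$.

The line has one *bundle* for each $\beta=(b,g)\in\mathbb F^{6j-6}\times\mathbb F^2$. The bundle has new nodes $v_{\beta,1},\dots,v_{\beta,q-1}$, and we set $v_{\beta,0}=\mathrm{in}(j,\ell)$ and $v_{\beta,q}=\mathrm{out}(j,\ell)$. The *block of $\beta$ at $x$* is the $j$-block
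$$[\,b+x\gamma(g),\;g\,]\quad\text{of the track }T(x,\ell+jx).$$
For each $x$ this is a bijection between the bundles of the line and the $j$-blocks of the track. For each $j$-segment in this block, add an edge from $v_{\beta,x}$ to its first node and an edge from its last node to $v_{\beta,x+1}$. These edges are the *links* of the line. They have capacity $1$ and rank $j$.

For $(b,g,w)\in\mathbb F^{6j}$ with $w\in\mathbb F^4$, the *wire* $(b,g,w)$ is the path from the entry to the exit that passes through the segments $[b+x\gamma(g),g,w]$, $0\le x<q$, using their links. The $q^{6j}$ wires of a line are pairwise edge-disjoint.

**Gates:** A *$j$-gate* from $v$ to $v'$ is a path $v\to p\to p'\to v'$ through two new nodes. Its three edges have capacity $H_j$ and rank $j$. If $j\ge2$ we also add edges $s\to p$ and $p'\to t$, with capacity $H_{j-1}$ and rank $j-1$. The path $s\to p\to p'\to t$ is the *bypass* of the gate.

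Add nodes $\sigma,\tau$ and edges $s\to\sigma$ and $\tau\to t$, with capacity $h$ and rank $r$. For each type $j$ take nodes $o_{j,0},\dots,o_{j,|U|}$, where $o_{j,0}=\sigma$, $o_{j,|U|}=\tau$, and the others are new.

For each $(u,a)\in U\times\Sigma$ we form the *branch* $(j,u,a)$. Take the boxes whose conflict has $j$-th entry $(u,a)$. List their lines $(j,\ell)$ box by box, and **within each box in decreasing order of $\ell$**. Add $j$-gates from $o_{j,u-1}$ to the entry of the first line, from the exit of each line to the entry of the next, and from the exit of the last line to $o_{j,u}$. If the list is empty, add one $j$-gate from $o_{j,u-1}$ to $o_{j,u}$.

**Requirements:** Each commodity of type $j$ has requirement
$$\kappa_j=1+(\text{number of }i\text{-gates with }i>j).$$
These $r$ numbers are distinct. By (1), there are $3rq^2|R|\le q^3$ tracks and $r(2rq|R|+|U|A)\le q^2$ gates. The instance can therefore be built in time $q^{O(r)}=(S(Ar)^r)^{O(r)}$.

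**Proof of parts 1 and 2 of Lemma 6.** Fix a choice $\lambda_1,\dots,\lambda_r$. For $z\in\mathbb F^{6j}$, consider the $s$-$t$ path that follows the branches $(j,u,\lambda_j(u))$ and takes wire $z$ on each of their lines. Together with the bypasses of all $i$-gates with $i>j$, it forms an elementary $\kappa_j$-flow $\bar p(j,z)$.

Suppose every commodity uses a flow of this form. The three edges of a $j$-gate carry at most $h_j$ commodities of type $j$, and its bypass carries the $H_{j-1}$ commodities of smaller type. So all capacities outside the boxes are respected.

For part 1, let each commodity of type $j$ pick $z$ uniformly. An edge of a box lies on at most one wire of each type. Its expected load is therefore at most $\sum_jh_j/q^{6j}\le1$.

For part 2, use a choice that shows the system to be free, and give distinct vectors $z$ to the $h_j$ commodities of type $j$. Each box is used by at most one type, and each wire by at most one commodity. ◀

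### 3.2 Forcing an edge of load $r$

We now prove part 3 of Lemma 6. Suppose that the system is blocked, and fix a routing of congestion less than $r$. We will derive a contradiction. Call a commodity of type $j$ *clean* if it uses no edge of rank less than $j$.

► **Lemma 7.** *At least $h_j/2$ commodities of type $j$ are clean.*

**Proof.** We bound the total capacity of the edges of rank less than $j$. Each track has fewer than $q^{6j-4}$ such spacers, and it meets at most $\sum_{i<j}2q^{6i}\le4q^{6j-6}$ such links. Each gate, together with its bypass, has at most five such edges, each of capacity at most $H_{j-1}\le q^{6j-6}$. By (1) the total is at most
$$q^{6j-1}+4q^{6j-3}+5q^{6j-4}\;\le\;2q^{6j-1}\;\le\;\frac{q^{6j}}{4r^2}\;\le\;\frac{h_j}{2r}.$$
Since the congestion is less than $r$, at most $h_j/2$ commodities use any of these edges. ◀

Say that a path *follows* the bundle $\beta$ of a line if it visits $v_{\beta,0},\dots,v_{\beta,q}$ and, for every $x$, traverses an entire $j$-segment in the block of $\beta$ at $x$.

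► **Lemma 8.** *Every clean commodity of type $j$ has a path $P$ with the following property. For each $u\in U$ there is a label $a$ such that $P$ follows a bundle on every line of the branch $(j,u,a)$.*

**Proof.** The edges that leave $s$ and have rank at least $j$ are $s\to\sigma$ and the first edges of the bypasses of the $i$-gates with $i>j$. There are exactly $\kappa_j$ of them, so the commodity uses them all. A path that starts with $s\to p$ must continue with $p\to p'$.

Let $P$ be the path that starts with $s\to\sigma$. By disjointness it cannot pass through an $i$-gate with $i>j$. By cleanness it uses no $i$-gate with $i<j$, and it does not use the edge $p'\to t$ of a $j$-gate. So $P$ passes only through $j$-gates, each from beginning to end. In particular, each visit of $P$ to a box begins at some node $\mathrm{in}(j,\ell)$ and ends at some node $\mathrm{out}(j,\ell')$.

During such a visit, $P$ starts on $T(0,\ell)$ and finishes on $T(q-1,\ell'+j(q-1))$. Each move between tracks goes from $T(x,y)$ to $T(x+1,y+i)$ along links of some rank $i$, and cleanness gives $i\ge j$. Hence $\ell'\ge\ell$. If $\ell'=\ell$, then all links used in the visit belong to the line $(j,\ell)$.

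We claim that $\ell'=\ell$ always. The first visit to a box begins at $\mathrm{in}(j,2rq-1)$, because the other entries of type $j$ can be reached only from exits of the same box. Suppose a visit begins at $\mathrm{in}(j,\ell)$, and $P$ has already passed through $\mathrm{out}(j,\ell'')$ for all $\ell''>\ell$. Since $P$ is simple, the visit ends at $\mathrm{out}(j,\ell)$. If $\ell>0$, the next gate leads to $\mathrm{in}(j,\ell-1)$. The claim follows by downward induction. Consequently, from each node $o_{j,u-1}$ the path takes some branch $(j,u,a)$, visits all its lines in order, and reaches $o_{j,u}$.

Consider one of these lines. Suppose $P$ enters a $j$-segment in the block of $\beta$ at $x$. It cannot move along the track to another $j$-block, because the spacer in between has rank less than $j$. It leaves the track by a link of this line. Such a link starts at the last node of a $j$-segment in the same block, and so leads to $v_{\beta,x+1}$. Thus $P$ traverses the whole segment that it entered and stays in the bundle $\beta$. ◀

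For each $j$ and $u$, let $\lambda_j(u)$ be a label that Lemma 8 assigns to at least $h_j/(2A)$ clean commodities of type $j$. Such a label exists by Lemma 7. Since the system is blocked, some conflict is entered by all $r$ types. From now on we work in its box.

For a bundle $\beta$ of the line $(j,\ell)$, define
$$\alpha_{j,\ell}(\beta)=\frac{\text{number of commodities of type } j \text{ with a path that follows }\beta}{rq^4}.$$
Each $j$-segment contains an edge of capacity $1$, so fewer than $r$ commodities traverse it. Hence, for every $x$, at least an $\alpha_{j,\ell}(\beta)$ fraction of the $q^4$ segments in the block of $\beta$ at $x$ are traversed by type $j$. In particular $\alpha_{j,\ell}\le1$. The line has $q^{6j-4}$ bundles, so
$$\mathbb E[\alpha_{j,\ell}]\ \ge\ \frac{h_j}{2A\,r\,q^{6j}}\ \ge\ \delta .$$

Call every $0$-segment *full*. Call a $j$-segment *full* if it lies in a full $(j-1)$-segment and some commodity of type $j$ traverses it. Let $\mu_j(T)$ be the fraction of the $j$-segments of a track $T$ that are full.

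Fix a line $(j,\ell)$. Write $T_x=T(x,\ell+jx)$, and let $f_x:\mathbb F^{6j-6}\to\{0,1\}$ indicate the full $(j-1)$-segments of $T_x$. Counting block by block gives
$$\mu_j(T_x)\ \ge\ \mathbb E_{b,g}\big[\alpha_{j,\ell}(b,g)\,f_x(b+x\gamma(g))\big].$$
Put $\eta=\sqrt{6r/q}$. By Lemma 3 there are numbers $\varepsilon_x\ge0$ with
$$\mu_j(T_x)\ge\delta\,\mu_{j-1}(T_x)-\varepsilon_x\qquad\text{and}\qquad\sum_x\varepsilon_x\le q\eta.\tag{2}$$

Call $T(x,y)$ *central* if $rq\le y<2rq$. There are $rq^2$ central tracks. For every $j$, each of them lies on exactly one line of type $j$, because $0\le y-jx<2rq$. The errors in (2), summed over all $2rq$ lines of type $j$, total at most $2rq^2\eta$. So the average $\bar\mu_j$ of $\mu_j$ over the central tracks satisfies
$$\bar\mu_j\ge\delta\,\bar\mu_{j-1}-2\eta .$$
Since $\bar\mu_0=1$ and $\delta\le1/2$, we obtain $\bar\mu_r\ge\delta^r-4\eta$. This is positive by (1).

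Hence some $r$-segment is full. It is an edge of capacity $1$ that is used by a commodity of each of the $r$ types. This contradicts the choice of the routing and completes the proof of Lemma 6. ◀

### 3.3 Short paths and undirected graphs

► **Lemma 9.** *Consider a directed instance with no edge entering $s$ or leaving $t$. In polynomial time it can be transformed into (a) an acyclic instance in which every $s$-$t$ path has three edges, and into (b) an undirected instance. Both transformations preserve the number of types, $\max\{1,\mathrm{OPT}\}$ and $\max\{1,C^*\}$.*

**Proof.** Let the given graph $G$ have $m$ edges. In both transformations each edge $e$ has a *copy* of capacity $c_e$, and all other new edges have capacity $h$. It suffices to convert elementary flows in both directions so that the result uses $e$ (or its copy) only if the given flow uses the copy (or $e$).

(a) We first build a bipartite graph. For each edge $e$ take a path $e^1e^2e^3e^4$, whose middle edge $e^2e^3$ is the copy of $e$. Join $e^4$ to $f^1$ whenever the head of $e$ is the tail of $f$. If $e$ leaves $s$, attach a new node $s_e$ to $e^1$. If $e$ enters $t$, attach a new node $t_e$ to $e^4$. The left side consists of the nodes $e^2,e^4,s_e$, and the right side of the nodes $e^1,e^3,t_e$.

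The edges $e^1e^2$ and $e^3e^4$ form a matching $M_0$ of size $2m$, which misses only the nodes $s_e$ and $t_e$. Node-disjoint augmenting paths for $M_0$ correspond to edge-disjoint $s$-$t$ trails in $G$. So an elementary $k$-flow gives a matching of size $2m+k$ that contains only the copies of its own edges. Conversely, if $M$ is a matching of size $2m+k$, then $M\triangle M_0$ contains $k$ node-disjoint augmenting paths. Their trails use $e$ only if $e^2e^3\in M$, and they can be shortened to paths.

Now direct all edges from left to right. Add edges from a new source to every left node, and from every right node to a new sink. Elementary flows in this network are exactly matchings. Replace each $k_i$ by $2m+k_i$.

(b) Replace each edge $e=(v,w)$ by an undirected path $v\,e'\,e''\,w$, and add the edges $se''$ and $e't$. The copy of $e$ is $ve'$. Replace each $k_i$ by $m+k_i$.

Given an elementary $k$-flow in $G$, take the path $s\,e''e'\,t$ for each unused edge $e$. For each of its paths, with edges $e_1,\dots,e_L$ and inner nodes $w_1,\dots,w_{L-1}$, take the $L+1$ paths
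$$s\,e_1'\,t,\qquad s\,e_i''\,w_i\,e_{i+1}'\,t\quad(1\le i<L),\qquad s\,e_L''\,t .$$
This gives $m+k$ edge-disjoint paths, which use only the copies of used edges.

Conversely, orient $m+k$ edge-disjoint paths from $s$ to $t$ to get a flow $F$ with absolute value at most $1$ on every edge. Let $F_0$ send one unit along $s\,e''e'\,t$ for every $e$. Then $F-F_0$ is an integral flow of value $k$. Orient each edge according to the sign of $F-F_0$, and decompose this flow into $k$ simple $s$-$t$ paths and some cycles.

On the edges of $F_0$, the flow $F-F_0$ is zero or opposite to $F_0$. The $k$ paths neither enter $s$ nor leave $t$, so they avoid all the edges $se''$ and $e't$. They cross $e'e''$ only from $e'$ to $e''$. Hence they are subdivisions of directed paths of $G$. On the copies, $F-F_0$ equals $F$. So these paths are edge-disjoint, and they use $e$ only if $F$ uses its copy. ◀

### 3.4 The integrality gap and hardness

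**Proof of Theorem 4.** The system with one variable, one label and one conflict is blocked. It has $A=1$ and $S=2$. Lemmas 6 and 9 give instances of size $r^{O(r^2)}$ with $C^*\le1$ and $\mathrm{OPT}\ge r$. Lemma 2 gives $\mathrm{OPT}\le r$. Finally, $\log n=O(r^2\log r)$ implies $r=\Omega(\sqrt{\log n/\log\log n})$. ◀

For hardness we use *label cover*. An instance is a bipartite graph on $U\cup V$ in which all nodes of $V$ have the same degree $\Delta$, with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. Labelings $\lambda:U\to\Sigma$ and $\lambda':V\to\Sigma'$ *satisfy* the edge $uv$ if $\pi_{uv}(\lambda(u))=\lambda'(v)$.

► **Theorem 10** ([5, 18]; see [10] for the regular form). *For $0<\epsilon<1/2$, a 3-CNF formula of size $N$ can be transformed in time $N^{O(\log(1/\epsilon))}$ into a label cover instance with $\Delta,|\Sigma|,|\Sigma'|\le(1/\epsilon)^{O(1)}$. If the formula is satisfiable, then all edges can be satisfied. Otherwise at most an $\epsilon$ fraction can be satisfied.*

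**Proof of Theorem 5.** Apply Theorem 10 with $\epsilon=1/(2r^2)$, and define a conflict system on $U$ and $\Sigma$. A tuple $((u_1,a_1),\dots,(u_r,a_r))$ is a conflict if the $u_j$, which need not be distinct, have a common neighbor $v$ for which the $r$ values $\pi_{u_jv}(a_j)$ are pairwise distinct.

Suppose that $\lambda,\lambda'$ satisfy all edges, and take $\lambda_j=\lambda$ for every $j$. If type $j$ enters a conflict witnessed by $v$, then $\pi_{u_jv}(a_j)=\lambda'(v)$. This holds for at most one $j$, so the system is free.

Suppose that the formula is unsatisfiable, and consider any choice. Call $v$ *$j$-poor* if the set $\{\pi_{uv}(\lambda_j(u)):u\text{ adjacent to }v\}$ has fewer than $r$ elements. Labeling each $j$-poor node with its most frequent value satisfies at least a $1/r$ fraction of its edges. So at most an $r\epsilon$ fraction of $V$ is $j$-poor. Since $r^2\epsilon<1$, some $v$ is $j$-poor for no $j$. Its $r$ sets each have at least $r$ elements, so they have distinct representatives. These give a conflict entered by all types, and the system is blocked.

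We have $A=r^{O(1)}$ and $S\le|U|A+|V|(\Delta A)^r\le N^{O(\log r)}r^{O(r)}$. Lemmas 6 and 9 therefore run in time $N^{O(r\log r)}r^{O(r^2)}$. They produce an instance with $\mathrm{OPT}\le1$ if the formula is satisfiable, and with $\mathrm{OPT}\ge r$ otherwise. For fixed $r$ the time is polynomial, which proves part 1.

For part 2 take $r=\lceil\log N\rceil$. The time, and hence $n$, is at most $2^{O(r^2\log r)}=N^{O(\log N\log\log N)}$. For a small enough constant $c$ we have $c\sqrt{\log n/\log\log n}<r$, so an approximation with this ratio decides satisfiability. ◀

The proof of Lemma 9(a) lets us restate part 1 for matchings, by reading capacities as edge multiplicities. The case $r=2$ also follows from [12].

► **Corollary 11.** *Fix $r\ge2$. Given a bipartite multigraph and sizes $k_1,\dots,k_h$ that take $r$ distinct values, it is NP-hard to distinguish between the following two cases.*

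1. *There are edge-disjoint matchings of these sizes.*
2. *There are no such matchings, even after every edge is replaced by $r-1$ parallel copies.*
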